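# On the Smallest Misclassification Probability for High Dimensional Classification of General Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two populations with independent components, a common unknown mixing matrix and a delocalized mean difference, when the sample sizes are proportional to the dimension. The determinant and trace criteria then have the same limiting errors as for normal populations. We show that the best possible error behaves differently. For a known covariance matrix, we construct a tuning-free rule from four statistics, one of them cubic. Its limiting error is explicit and depends on the skewness and kurtosis of the components. Our main theorem states that this limit is the exact minimax error over all classifiers when the component laws are small, fixed perturbations of the normal law. Moments beyond the fourth are then useless, although the two populations may be asymptotically singular. For an unknown covariance matrix, a cubic term strictly improves the determinant criterion whenever the two skewness coefficients differ.

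## 1 Introduction

When the dimension $p$ is comparable to the sample size, the error of a classifier typically tends to a nontrivial constant. For normal populations many such constants are known. Saranadasa (1993) treated the determinant (D-) and trace (T-) criteria, which are bias-corrected forms of Fisher's rule and of the nearest centroid rule. Dobriban and Wager (2018) and Lolas (2020) treated regularized and shrinkage rules. With a known covariance matrix, the best possible error is also known; see Lelarge and Miolane (2019).

Li and Yao (2015) asked whether simple rules, without variable selection or tuning, can be competitive for general populations with a delocalized mean difference. They analysed the D- and T-criteria in the independent component model of Bai and Saranadasa (1996), allowing a different component law in each population. At a fixed Mahalanobis distance, skewness and kurtosis enter their formulas only through terms of lower order. Similar universality holds for other linear rules (Dandi et al. 2023). Mai and Liao (2024) showed that it can fail when the mean difference lies on finitely many non-normal components. All these results concern particular procedures. They do not say how well general populations can be classified.

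That question has a wide range of conceivable answers. If the component laws differ and the mixing matrix is known, the Bayes error tends to zero. Consistent estimation of that matrix, however, needs many more than $p$ observations (Auddy and Yuan 2023). Efficient methods based on fourth cumulants appear to need about $p^2$ (see also Székely et al. 2024).

Nevertheless, something can be gained cheaply. Take independent centered observations $x$ and $z$ with the same orthogonal mixing matrix and with skewness coefficients $\theta$ and $\theta'$. Then
$$E(x^\top z)^3=p\,\theta\theta' ,$$
while the standard deviation is of order $p^{3/2}$. An average over $p$ training observations therefore has a signal-to-noise ratio of order one.

The main contribution of this paper is to identify all the information of this kind. With a known covariance matrix, the problem reduces to a choice between two explicit normal laws in $\mathbb R^4$. Theorem 1 gives a rule attaining the resulting error. Theorem 2 shows that no classifier, whatever its computational cost, does better when the component laws belong to an infinite dimensional class around the normal law. This class does not shrink with $p$. Some restriction of this type is necessary (Proposition 1). To our knowledge, this is the first exact optimal error for non-normal populations in this model.

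Our statistics are relatives of the skewness measures of Mardia (1970) and Móri et al. (1993). Radojičić et al. (2025) use skewness to estimate a linear discriminant from unlabelled data. Yan and Zhang (2023) study which moments are detected by kernel two-sample tests in high dimension. The lower bound adapts four ideas:

- the transport proof of functional inequalities (Otto and Villani 2000);
- integration by parts on a compact group, as in Guionnet and Novak (2015);
- stabilizing a posterior by extra observations (Montanari 2008);
- matching four moments, as in Tao and Vu (2011).

Section 2 presents the new criterion and its optimality. Section 3 treats an unknown covariance matrix, and Section 4 concludes. The proofs are in the appendix.

## 2 The M-criterion

### 2.1 Data generation model

An observation from $\Pi_k$, $k=1,2$, has the form
$$x=\mu_k+\Gamma u .$$
Here $\Gamma$ is an unknown invertible $p\times p$ matrix, and the components of $u$ are independent with a standardized law $F_k$. Let $\theta_k$ and $\gamma_k$ be the third and fourth moments of $F_k$, and put $s_k^2=\gamma_k-1-\theta_k^2$.

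The training sample $x_1,\dots,x_n$ contains $n_k$ observations from $\Pi_k$. The group of $x_i$ is denoted by $[i]$. Put $\delta=\mu_2-\mu_1$, $\tilde\mu=\Gamma^{-1}\delta$ and $e=p^{-1/2}(1,\dots,1)^\top$. As $p\to\infty$ we assume:

**(A1)** The ratios $\alpha_k=n_k/p$ have limits in $(0,\infty)$.

**(A2)** $F_1$ and $F_2$ are fixed, have moments of all orders, and satisfy $s_k>0$. The last condition excludes only two-point laws.

**(A3)** $\|\tilde\mu\|\to\Delta<\infty$, $\ e^\top\tilde\mu\to a$ and $\max_l|\tilde\mu_l|\to0$.

Condition (A3) describes the delocalized scenario, and $\Delta$ is the Mahalanobis distance. Continuous functions of $\alpha_1,\alpha_2$ are not distinguished from their limits. The error of a rule for a new observation $z$ is $\mathrm{Err}=\{P(2|1)+P(1|2)\}/2$.

In this section $\Sigma=\Gamma\Gamma^\top$ is known. After whitening, $\Gamma$ is an unknown orthogonal matrix.

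### 2.2 Asymptotic misclassification probability

Define
$$m=\frac{\alpha_1\alpha_2}{\alpha_1+\alpha_2},\quad t_1=-\frac{n_2}n,\quad t_2=\frac{n_1}n,\quad \eta=\alpha_1\theta_1^2+\alpha_2\theta_2^2,\quad \omega_k=\frac{\theta_k^2}{s_k^2},$$
and put $\beta=\{1+m(\Delta^2-a^2)\}^{-1}$ and $\rho=1+ma^2\beta$. Let $\lambda$ be the unique positive root of
$$\rho\lambda+\sum_{k=1}^2\frac{\alpha_k\omega_k\lambda}{1+\omega_k\lambda}=1, \tag{1}$$
and set
$$a_*=a(1-\beta\lambda),\qquad \Delta_*^2=\beta aa_*+(1-\beta)\Delta^2,\qquad \tau_k^2=s_k^2+\lambda\theta_k^2 .$$

Let $\bar x_1,\bar x_2$ be the group means and $\bar x$ the grand mean. Write $d=\bar x_2-\bar x_1$, $\tilde x_i=x_i-\bar x_{[i]}$ and $\tilde z=z-\bar x$. We use a quadratic and a cubic function,
$$q(z)=\frac{\|z\|^2-p}{\sqrt p},\qquad w(z)=\frac1{p^2}\sum_i\theta_{[i]}(\tilde x_i^\top z)^3 .$$
We also use the two vectors
$$\hat\xi=(\rho I+S)^{-1}(\varsigma+ma\beta\, d),\qquad \hat\delta=\beta a\,\hat\xi+(1-\beta)d,$$
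where
$$S=\frac1p\sum_i\omega_{[i]}\tilde x_i\tilde x_i^\top,\qquad \varsigma=\frac1p\sum_i\frac{\theta_{[i]}}{s_{[i]}^2}\,q(\tilde x_i)\,\tilde x_i .$$
Essentially, $\hat\xi$ is a ridge regression of the squared lengths of the observations on the observations themselves. It estimates $\xi=\Gamma e$.

Let $Z=(\hat\delta^\top\tilde z,\ \hat\xi^\top\tilde z,\ q(\tilde z),\ w(\tilde z))$. The **moment (M-) criterion** assigns $z$ to the population with the larger score
$$L_k=t_kZ_1-\frac{t_k^2\Delta_*^2}2-\frac{\{Z_3-\theta_k(Z_2-t_ka_*)\}^2}{2\tau_k^2}-\log\tau_k+\frac{\theta_kZ_4}6-\frac{\theta_k^2\eta}{12}.$$

Its error is described by the possibly degenerate normal laws
$$N_k=N\left(\begin{pmatrix}t_k\Delta_*^2\\ t_ka_*\\0\\ \theta_k\eta\end{pmatrix},\begin{pmatrix}\Delta_*^2&a_*&\theta_ka_*&0\\ a_*&1-\lambda&\theta_k(1-\lambda)&0\\ \theta_ka_*&\theta_k(1-\lambda)&\gamma_k-1&0\\0&0&0&6\eta\end{pmatrix}\right)$$
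and by their Bayes error
$$\mathrm{Err}^*=\frac12\int\min(dN_1,dN_2).$$

**Theorem 1.** *Assume (A1)–(A3), with $\Gamma$ orthogonal. If $z\in\Pi_k$, then $Z$ converges in law to $N_k$. If $(\Delta,\theta_1-\theta_2,\gamma_1-\gamma_2)\ne0$, the error of the M-criterion tends to $\mathrm{Err}^*$. The limit of the error is unchanged when $\Delta,a,\theta_k,\gamma_k$ are replaced by the moment estimators of Appendix A.1.*

In the excluded case $N_1=N_2$, and a coin toss attains $\mathrm{Err}^*=1/2$.

For comparison, the T-criterion has limiting error $\Phi(-\Delta_T/2)$, where
$$\Delta_T^2=\frac{m\Delta^4}{1+m\Delta^2}.$$
Indeed, for $z=\mu_k+\Gamma u$ its statistic is $2d^\top\Gamma u\mp\Delta^2+o_P(1)$, and $\|d\|^2\to\Delta^2+1/m$.

Since $\lambda\le1/\rho$, we have $\Delta_*\ge\Delta_T$, with equality only if $a\eta=0$. Using $Z_1$ and $Z_4$ alone gives
$$\mathrm{Err}^*\le\Phi\Big(-\tfrac12\sqrt{\Delta_*^2+\eta(\theta_1-\theta_2)^2/6}\Big). \tag{2}$$
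If $\theta_1=\theta_2$ and $\gamma_1\ne\gamma_2$, this inequality is strict, because $L_1-L_2$ then contains a term in $Z_3^2$. Hence the M-criterion is strictly better than the T-criterion unless
$$\theta_1=\theta_2,\qquad \gamma_1=\gamma_2,\qquad a\theta_1=0 .$$
In particular, when $a\neq0$ there is a gain even for two translates of one skewed population.

### 2.3 Minimax misclassification probability

Let $\mathcal F(\epsilon)$ be the set of laws of $b_0+\sigma g_0$, where $g_0$ is standard normal, $b_0$ is independent of $g_0$, $Eb_0=0$, $|b_0|\le\epsilon$ and $\sigma^2=1-Eb_0^2$. Every pair $(\theta,\gamma)$ near $(0,3)$ is realized by infinitely many such laws. To see this, perturb the weights of a scaled six-point Gauss–Hermite quadrature.

Let $\Theta_p$ be the set of $(\mu_1,\mu_2,\Gamma)$ with $\Gamma$ orthogonal and
$$\max\Big\{\big|\|\tilde\mu\|-\Delta\big|,\ |e^\top\tilde\mu-a|,\ \max_l|\tilde\mu_l|\Big\}\le p^{-1/4}.$$
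The following is our main result.

**Theorem 2.** *For every $\bar\alpha>0$ there is $\epsilon>0$ with the following property. Assume (A1) with $\lim n/p<\bar\alpha$. Let $F_1,F_2\in\mathcal F(\epsilon)$ and $|a|\le\Delta$. Then*
$$\lim_{p\to\infty}\ \inf_{\text{rules}}\ \sup_{\Theta_p}\ \mathrm{Err}=\mathrm{Err}^* .$$
*The infimum is over all rules, including those that know $F_1,F_2,\Delta$ and $a$.*

Thus the optimal error depends on exactly the first four moments. Suppose, for example, that $F_1\ne F_2$ share four moments and $\Delta=0$. The populations are then asymptotically singular, yet no rule beats a coin toss in the worst case.

The dependence of $\epsilon$ on $\bar\alpha$ cannot be removed.

**Proposition 1.** *Let $F_1\ne F_2$ belong to $\mathcal F(1/4)$. If the limits of $\alpha_1,\alpha_2$ exceed a constant depending on $F_1,F_2$, the minimax error over $\Theta_p$ tends to $0$, whereas $\mathrm{Err}^*>0$.*

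The rule behind Proposition 1 searches the whole orthogonal group, in the spirit of the information-theoretic estimator of Auddy and Yuan (2023).

## 3 The cubic D-criterion

Now let $\Sigma$ be unknown and $p/n\to y\in(0,1)$. The limiting error found by Li and Yao (2015) for the D-criterion is $\Phi(-\sqrt{1-y}\,\Delta_T/2)$. With $\hat\Sigma=n^{-1}\sum_i\tilde x_i\tilde x_i^\top$, define the affine invariant statistics
$$Y_1=d^\top\hat\Sigma^{-1}\tilde z,\qquad Y_2=\frac1{p^2}\sum_i\theta_{[i]}(\tilde x_i^\top\hat\Sigma^{-1}\tilde z)^3 .$$
Given the scalars $\Delta,\theta_1,\theta_2$, the **cubic D-criterion** assigns $z$ to $\Pi_2$ when
$$\frac{m\Delta^2}{(1-y)(1+m\Delta^2)}\Big\{Y_1-\frac{(t_1+t_2)\Delta^2}{2(1-y)}\Big\}+\frac{\theta_2-\theta_1}6\Big\{Y_2-\frac{(\theta_1+\theta_2)\eta}2\Big\}>0 .$$

**Theorem 3.** *Assume (A1)–(A3) and $p/n\to y<1$. For any invertible $\Gamma$, the error of this rule tends to*
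$$\Phi\Big(-\tfrac12\sqrt{(1-y)\Delta_T^2+(1-y)^3\eta(\theta_1-\theta_2)^2/6}\Big).$$

As an illustration, take normal components against centered exponential components, with equal means and equal covariances. The table evaluates the limiting formulas.

| $n_1/p=n_2/p$ | D- and T-criteria | Cubic D-criterion | Bound (2) for the M-criterion |
|---|---|---|---|
| 1 | 0.500 | 0.386 | 0.207 |
| 2 | 0.500 | 0.227 | 0.124 |
| 4 | 0.500 | 0.091 | 0.051 |

## 4 Conclusion

The insensitivity of the D- and T-criteria to non-normality comes with a loss of information. Third and fourth moments can be exploited with proportional sample sizes and without recovering the mixing matrix. In the range of Theorem 2, nothing else can.

Two problems remain open. One is to find the largest sampling ratio for which $\mathrm{Err}^*$ is minimax for given $F_1,F_2$. The other is to find the exact optimum for unknown $\Sigma$. There Theorem 2 remains a lower bound, and we do not claim that the rule of Theorem 3 is optimal.

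## Appendix: Technical proofs

For vectors, matrices and tensors, $\|\cdot\|$ is the Euclidean norm and $\|Y\|_2=(E\|Y\|^2)^{1/2}$. A dot denotes full contraction, $T(v)$ is contraction with one vector, and $\mathrm{sym}$ is symmetrization. The density of $N(0,\sigma^2)$ is $\varphi_\sigma$.

We write $Y\prec B$, or $Y=O_\prec(B)$, if $P(\|Y\|>p^{c}B)\le p^{-c'}$ for all $c,c'>0$ and large $p$. Such bounds pass to moments whenever the moments of $Y$ grow at most polynomially in $p$.

### A.1 Proof of Theorem 1

By equivariance we take $\Gamma=I$, so that $\tilde x_i=u_i-\bar u_{[i]}$. Put
$$\varepsilon_i=q(u_i)-\theta_{[i]}e^\top u_i,\qquad \nu=\frac1p\sum_i\frac{\theta_{[i]}}{s_{[i]}^2}\varepsilon_iu_i .$$
Then $E\varepsilon_i=0$, $E\varepsilon_iu_i=0$ and $E\varepsilon_i^2=s_{[i]}^2$.

**Lemma 1.** *Let $R=(\rho I+S)^{-1}$, where $\rho$ ranges over a compact subset of $(0,\infty)$, and let $\lambda=\lambda(\rho)$ solve (1). For deterministic unit vectors $v,v^*$, up to errors $O_\prec(p^{-1/2})$,*
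$$v^\top Rv^*=\lambda v^\top v^*,\qquad \bar u_k^\top R\bar u_k=\lambda/\alpha_k,\qquad \nu^\top R\nu=1-\rho\lambda ,$$
*and the forms between different members of $\{v,\bar u_1,\bar u_2,\nu\}$ vanish. The forms of $R^2$ are obtained by applying $-\partial_\rho$, with errors $O_\prec(p^{-1/4})$. If instead $\omega_1=\omega_2=p/n\to y<1$, the statements not involving $\nu$ hold for $\rho\in[0,1]$.*

*Proof.* Define $S_0$ and $R_0$ with the uncentered $u_i$. Let $f=v+p^{-1}\sum\phi_iu_i$, where $v$ is bounded and $\phi_i$ is a function of $u_i$ with bounded moments and $E\phi_iu_i=0$. Define $f^*$ likewise. A subscript $(i)$ indicates deletion of observation $i$.

By the Sherman–Morrison formula, one deletion changes $f^\top R_0f^*$ and $p^{-1}\mathrm{tr}R_0$ by $O(p^{-1})$ in every $L^j$. Burkholder's inequality puts both within $O_\prec(p^{-1/2})$ of their means.

Let $\lambda_0=p^{-1}E\,\mathrm{tr}R_0$. Then $p^{-1}u_i^\top R_{0(i)}u_i=\lambda_0+O_\prec(p^{-1/2})$. The trace of $(\rho I+S_0)R_0=I$ therefore gives $\lambda_0=\lambda+O_\prec(p^{-1/2})$, and
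$$u_i^\top R_0f^*=\frac{u_i^\top R_{0(i)}f^*_{(i)}+\phi_i^*\lambda}{1+\omega_{[i]}\lambda}+O_\prec(p^{-1/2}).$$
Multiply by $\omega_{[i]}v^\top u_i/p$, sum, and take expectations. Up to the same error, $Ev^\top S_0R_0f^*=(\lambda^{-1}-\rho)Ev^\top R_0f^*$, so $Ev^\top R_0f^*=\lambda v^\top v^*$. Multiplying by $\phi_i/p$ instead gives the remaining part of
$$f^\top R_0f^*=\lambda\Big\{v^\top v^*+\frac1p\sum_i\frac{E\phi_i\phi_i^*}{1+\omega_{[i]}\lambda}\Big\}+O_\prec(p^{-1/2}).$$
Woodbury's formula for $S=S_0-\sum_k\alpha_k\omega_k\bar u_k\bar u_k^\top$ now gives the forms of $R$. Difference quotients with step $p^{-1/4}$ give those of $R^2$.

In the last case, the smallest eigenvalue of $S_0$ exceeds a positive constant outside an event of probability smaller than any power of $p$ (Bloemendal et al. 2014). So $\|R_0\|_{op}$ has bounded moments for $\rho\ge1/p$, and the proof applies. Woodbury's formula bounds $\|R\|_{op}$ as well, which permits the passage to $\rho=0$. ∎

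**Lemma 2.** *Let $c_1,\dots,c_n\in\mathbb R^p$ depend on the training sample and sum to zero in each group. Suppose that $\|(c_1,\dots,c_n)\|_{op}\prec\sqrt p$ and that, for $i\ne j$,*
$$c_{li}\prec1,\qquad c_i^\top c_j\prec\sqrt p,\qquad \|c_i\|^2-p\kappa_p\prec\sqrt p,\qquad \sum_lc_{li}^3-p\theta_{[i]}\prec\sqrt p,$$
*where $\kappa_p\to\kappa$ in probability. Then $T=p^{-2}\sum\theta_{[i]}c_i^{\otimes3}$ satisfies*
$$\|T\|^2-\eta\kappa_p^3\prec p^{-1/2},\qquad \sup_{\|v\|=1}\|T(v)\|\prec p^{-1/2},\qquad \mathrm{tr}\,T\prec p^{-1/2}. \tag{3}$$

*Further, let $u$ have i.i.d. components with law $F_k$, independent of the sample and of vectors $\mu,v_1,\dots,v_J$. Suppose that $\|\mu\|=O_P(1)$, that $\|v_j\|_\infty=o_P(1)$, and that the inner products among $e,v_1,\dots,v_J$ converge in probability to constants. Then*
$$\big(v_1^\top u,\dots,v_J^\top u,\ q(u+\mu),\ T\cdot(u+\mu)^{\otimes3}\big)$$
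*is asymptotically normal. The first $J+1$ coordinates are centered, with the limiting conditional covariance of $(v_j^\top u,q(u))$. The last is an independent $N(\theta_k\eta,6\eta\kappa^3)$ variable. The same holds for standard normal $u$, with last mean $0$ and without the condition on $\|v_j\|_\infty$.*

*Proof.* Expanding $\|T\|^2$ gives the first bound in (3). With $C=(c_1,\dots,c_n)$,
$$T(v)=p^{-2}C\,\mathrm{diag}(\theta_{[i]}c_i^\top v)\,C^\top,\qquad \mathrm{tr}\,T=p^{-2}\sum_i\theta_{[i]}(\|c_i\|^2-p\kappa_p)c_i .$$
These give the other two. Likewise $\sum_{l,l'}T_{lll'}^2\prec p^{-3}\sum_{l,i} c_{li}^4\prec p^{-1}$, and $\sum_lT_{lll}\to\eta$.

By (3), the shift $\mu$ has an $o_P(1)$ effect. Next,
$$T\cdot u^{\otimes3}=\sum_{l,l',l''\text{ distinct}}T_{ll'l''}u_lu_{l'}u_{l''}+3\sum_{l\ne l'}T_{lll'}(u_l^2-1)u_{l'}+3\,\mathrm{tr}\,T\cdot u+\sum_lT_{lll}(u_l^3-3u_l). \tag{4}$$
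The last three terms add up to $\theta_k\eta+o_P(1)$.

The first term, $q(u)$ and the linear forms are multilinear in the independent pairs $(u_l,u_l^2-1)$. The influences of these pairs are uniformly small and have a bounded sum. Lindeberg replacement therefore turns the pairs into normal pairs with the same covariance (Mossel et al. 2010).

In the normal case we use the following theorem (Nourdin and Peccati 2012, Theorems 5.2.7 and 6.2.3). A vector of Wiener chaos elements of fixed orders is asymptotically normal if its covariance converges and the partial self-contractions of each kernel tend to zero. For $T$, these contractions are at most $\|T\|\sup_{\|v\|=1}\|T(v)\|\to0$. Chaoses of different orders are uncorrelated, which gives the independence. ∎

**The limit of $Z$.** Since $q(\tilde x_i)=q(u_i)+O_\prec(p^{-1/2})$,
$$\varsigma=Se+\nu+O_\prec(p^{-1/2}). \tag{5}$$
With $d_0=d-ae$, it follows that
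$$e-\hat\xi=R(e-ma\beta d_0-\nu)+o_P(1).$$
By Lemma 1, the vectors $e,d_0,\nu$ are asymptotically orthogonal for both $R$ and $R^2$. Their squared lengths are
$$\lambda,\ \frac{\lambda}{m\beta},\ 1-\rho\lambda\quad\text{for }R;\qquad\quad \lambda_2,\ \frac{\lambda_2}{m\beta},\ \lambda-\rho\lambda_2\quad\text{for }R^2,$$
where $\lambda_2=-\partial_\rho\lambda$. Hence $e^\top(e-\hat\xi)\to\lambda$, $\|e-\hat\xi\|^2\to\lambda$, $\hat\xi^\top d\to a$ and $\hat\xi^\top\delta\to a_*$. From the definition of $\hat\delta$ we obtain, in probability,
$$\|\hat\xi\|^2,\ \hat\xi^\top\xi\to1-\lambda;\qquad \hat\xi^\top\hat\delta,\ \hat\xi^\top\delta,\ \xi^\top\hat\delta\to a_*;\qquad \|\hat\delta\|^2,\ \hat\delta^\top\delta\to\Delta_*^2 . \tag{6}$$

Lemma 1, applied to coordinate vectors, shows that $\hat\xi$ and $\hat\delta$ have vanishing maximum norms. It also shows that they are asymptotically orthogonal to the grand mean $\bar u$. Now $\tilde z=u+t_k\delta-\bar u$, and standard moment bounds show that $c_i=\tilde x_i$ satisfies Lemma 2 with $\kappa_p=1$. Thus $Z$ converges in law to $N_k$.

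Let $N_0$ be the law obtained by putting $t_k=\theta_k=0$ and $\gamma_k=3$ in $N_k$, keeping $\Delta_*,a_*,\lambda,\eta$. Then $dN_k/dN_0=\sqrt2\,\exp(L_k+Z_3^2/4)$. If $N_1\ne N_2$, the polynomial $L_1-L_2$ vanishes only on an $N_0$-null set. The error therefore tends to $\mathrm{Err}^*$.

**Estimated parameters.** Estimate $\Delta^2$ by $(\|d\|^2-1/m)_+$. Split half of each group into disjoint triples $(x,x',x'')$ and form $r=2x-x'-x''$. Let $d'$ be the mean difference of the other halves. For independent $r,r'$ from groups $k,k'$,
$$E(r^\top r')^3=36p\,\theta_k\theta_{k'},\qquad E(\|r\|^2-6p)^2=18p(\gamma_k+1),$$
$$E\{(\|r\|^2-6p)\,r^\top d'\}=6\sqrt p\,\theta_k\,\xi^\top\delta .$$
The corresponding averages over pairs of triples or over triples, divided by $p$, $p$ and $\sqrt p$, have variances $O(1/p)$.

This gives consistent estimates of $\gamma_k$ and, up to a common sign, of $(\theta_1,\theta_2,a)$. We clip $\hat a$ to $[-\hat\Delta,\hat\Delta]$. The only exception is $a$ when $\theta_1=\theta_2=0$, and then $L_k$ does not depend on $a$. Nor does $L_k$ depend on the common sign.

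An $o_P(1)$ change in the parameters changes $\hat\xi$ and $\hat\delta$ by $o_P(1)$ in norm, independently of $z$. Also, $Z_4$ is linear in $(\theta_1,\theta_2)$ with $O_P(1)$ coefficients. Hence $L_k$ changes by $o_P(1)$. ∎

### A.2 Proof of Theorem 2

Theorem 1 holds along every sequence in $\Theta_p$, which gives the upper bound.

For the lower bound, let $\Gamma$ be Haar distributed on $SO(p)$, and let $\zeta\sim N(0,I/p)$ be independent of it. Put
$$\xi=\Gamma e,\qquad b=\sqrt{\Delta^2-a^2},\qquad\delta=a\xi+b\zeta,\qquad\mu_k=t_k\delta. \tag{7}$$
This prior gives $\Theta_p$ probability tending to one. It suffices to show that its Bayes error tends to $\mathrm{Err}^*$.

Conditioning on $(\xi,\zeta)$, subtracting the means and rotating $\xi$ to $e$ leads to the **reduced model**
$$X=(x_1,\dots,x_n)=\Gamma U,\qquad \Gamma\text{ Haar on }\mathbb G=\{\Gamma\in SO(p):\Gamma e=e\}.$$
In Lemmas 3–6 the columns of $U$ may have any bounded number of different laws in $\mathcal F(\epsilon)$, and the bounds are uniform over these laws. We shall also use these lemmas after adding $o(p)$ columns and multiplying $\epsilon$ by at most $2$. This affects only the choice of $\epsilon$.

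Write $\langle\cdot\rangle=E(\cdot\mid X)$, and let $o_1,\dots,o_p$ be the columns of $\Gamma$. Let $f_i$ be the density of the entries of column $i$, and $h_i=\log(f_i/\varphi_1)$. With $u_{li}=o_l^\top x_i$, the posterior density of $\Gamma$ is proportional to $e^H$, where $H=\sum_{l,i}h_i(u_{li})$. Define
$$g_i=\sum_lh_i'(u_{li})\,o_l,\qquad K_j=\sum_lo_l^{\otimes j},\qquad Q=\Gamma^\top\Gamma^*,$$
where $\Gamma^*$ is a second, conditionally independent posterior draw. The posterior is invariant under even permutations of the $o_l$, so $\langle o_lo_l^\top\rangle=I/p$.

The $j$th cumulant tensor of an observation is a multiple of $K_j$. We first find the posterior means of $K_3$ and $K_4$ (Lemmas 3–6). We then show that they determine the law of a new observation (Lemma 7). Finally we remove the conditioning on $(\xi,\zeta)$ (Lemma 8).

**Lemma 3.** *For small $\epsilon$ there is a bounded $\varrho(X)\ge0$ with $E\varrho\le Ce^{-p}$ such that every smooth $F$ on $\mathbb G$ satisfies*
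$$\langle(F-\langle F\rangle)^2\rangle\le Cp^{-1}\langle\|\nabla F\|^2\rangle+\varrho\sup F^2. \tag{8}$$
*Moreover, $Q_{ll'}\prec p^{-1/2}$.*

*Proof.* We have $h_i''(u)=1-\sigma^{-2}+\sigma^{-4}\mathrm{Var}(b_0\mid u)$, so $|h_i''|\le2\epsilon^2$. The matrix $h'(U)=(h_i'(u_{li}))$ thus has independent centered entries with sub-Gaussian norm $O(\epsilon^2)$. For some $C_0=C_0(\bar\alpha)$, with probability at least $1-Ce^{-p}$,
$$\|X\|_{op}\le C_0\sqrt p,\qquad\|h'(U)\|_{op}\le C_0\epsilon^2\sqrt p .$$
If the first bound fails, set $\varrho=1$. Otherwise define the 2-Lipschitz cutoff
$$\phi_0(\Gamma)=\min\Big\{1,\Big(2-\frac{\|h'(\Gamma^\top X)\|_{op}}{C_0\epsilon^2\sqrt p}\Big)_+\Big\}.$$

With the Frobenius metric, $\mathbb G\cong SO(p-1)$ has Ricci curvature $\kappa=(p-3)/4$. For skew $B$, the matrix $e^{-B}-I+B$ has nuclear norm at most $\|B\|^2/2$. Taylor's formula therefore gives, for $\phi_0(\Gamma)>0$ and every tangent $B$,
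$$H(\Gamma e^B)-H(\Gamma)-\nabla H\cdot B\le\big\{\tfrac12\|h'(U)\|_{op}\|X\|_{op}+\epsilon^2\|X\|_{op}^2\big\}\|B\|^2\le\tfrac\kappa4\|B\|^2, \tag{9}$$
provided $\epsilon$ is small. Only the base point $\Gamma$ is restricted here.

Let $\pi$ be the posterior. Let $\phi\ge0$ be Lipschitz, with $\langle\phi^2\rangle=1$, and let it vanish where $\phi_0$ does. Put $\pi'=\phi^2\pi$. Let $\exp(v)$ be the optimal transport map from $\pi'$ to $\pi$, and let $\mathrm{Ent}$ denote entropy relative to Haar measure. Displacement convexity under the Ricci bound $\kappa$ (Villani 2009, Theorem 23.14) states that
$$\mathrm{Ent}(\pi)\ge\mathrm{Ent}(\pi')+\int v\cdot\nabla(H+\log\phi^2)\,d\pi'+\frac\kappa2\int\|v\|^2d\pi' .$$
Bounding $\int H\,d\pi-\int H\,d\pi'$ by (9), we obtain
$$\langle\phi^2\log\phi^2\rangle\le-\int\Big(2v\cdot\frac{\nabla\phi}\phi+\frac\kappa4\|v\|^2\Big)d\pi'\le\frac4\kappa\langle\|\nabla\phi\|^2\rangle .$$
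For $\phi\ge0$ the left side dominates the variance of $\phi$. Take $\phi$ proportional to $\phi_0(F+\sup|F|)$. This gives (8) with $\varrho=C\pi(\phi_0<1)$.

Finally, let $F=v^\top o_l$ for a unit vector $v$. Then $\langle F^j\rangle^2\le\langle F^2\rangle\langle F^{2j-2}\rangle=p^{-1}\langle F^{2j-2}\rangle$. Applying (8) to $F^j$ yields
$$\langle F^{2j}\rangle\le C_jp^{-1}\langle F^{2j-2}\rangle+\varrho .$$
Iterate, and take for $v$ a column of $\Gamma^*$. ∎

Call a symmetric tensor $\Xi$ *harmonic* if it is traceless and $\Xi(e)=0$. A superscript $\circ$ denotes orthogonal projection onto harmonic tensors. Decomposing $o_l$ along $e$ and $e^\perp$ gives, with deterministic errors,
$$\begin{aligned}K_3&=K_3^\circ+3p^{-1/2}\,\mathrm{sym}(I\otimes e)+O(p^{-1/2}),\\ K_4&=K_4^\circ+4p^{-1/2}\,\mathrm{sym}(K_3^\circ\otimes e)+3p^{-1}\mathrm{sym}(I\otimes I)+O(p^{-1/2}).\end{aligned} \tag{10}$$

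**Lemma 4.** *We have $\|\langle K_3\rangle\|_2\le C$ and $\|\langle K_4\rangle-3p^{-1}\mathrm{sym}(I\otimes I)\|_2\le Cp^{-1/2}$. Also $E|\sum_{l,l'}Q_{ll'}^3|\le C$.*

*Proof.* Let $B$ run over the generators of the coordinate plane rotations of $e^\perp$. Let $\partial_B$ be the derivative along $e^{tB}\Gamma$. Then $\partial_BH=\sum_ix_i^\top Bg_i$.

For harmonic $\Xi$ of order $j$, the function $F=\Xi\cdot K_j$ is a sum of spherical harmonics. Hence $\sum_B\partial_B^2F=-j(j+p-3)F$. Summing the identities $\langle\partial_B^2F+\partial_BF\,\partial_BH\rangle=0$ gives
$$(p+j-3)\,\Xi\cdot\langle K_j\rangle=\Big\langle\sum_l\Xi(o_l,\dots,o_l,Mo_l)\Big\rangle,\qquad M=\sum_i(x_ig_i^\top-g_ix_i^\top)(I-ee^\top). \tag{11}$$
Here $\|M\|=O(p^{3/2})$ in every $L^k$. Since $\sum_lMo_l=0$, we may center the vectors $\Xi(o_l,\dots,o_l,\cdot)$ at their common posterior mean.

Take $\|\Xi\|=1$. Then $\langle\|\Xi(o_l)\|^2\rangle=1/p$ and $\langle\Xi(o_l,o_l)\rangle=0$. By (8), $\langle\|\Xi(o_l,o_l)\|^2\rangle\le C(p^{-2}+\varrho)$. For $j=4$, a second application bounds the total variance of $\Xi(o_l,o_l,o_l)$ by $C(p^{-3}+\varrho)$. The Cauchy–Schwarz inequality in (11) now yields
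$$\|\langle K_j^\circ\rangle\|_2\le Cp^{(3-j)/2},\qquad j=3,4 .$$
With (10), this proves the first two claims.

Finally, $\sum Q_{ll'}^3$ has posterior mean $\|\langle K_3\rangle\|^2$. Its squared gradient in either draw is at most $9\sum Q_{ll'}^4\prec1$. By (8), its expected posterior variance tends to zero. ∎

Fix one column and drop its index. Call $\psi$ *admissible* if
$$\psi f=\sum_{j\le C}\varphi_\sigma^{(j)}*\nu_j$$
for signed measures $\nu_j$ on $[-\epsilon,\epsilon]$ of total variation at most $C$. Say that $\psi$ has *rank* $r$ if $E\psi(u)u^j=0$ for all $j<r$.

The functions $\chi_r=(-1)^rf^{(r)}/f$ are admissible of rank $r$. Multiplication by $u$ preserves admissibility. The function $h'=u-\chi_1$ has rank 2, and $Eh'(u)u^2=\theta$. Consequently
$$h'-\frac\theta2\chi_2\qquad\text{and}\qquad h'-\frac\theta{s^2}(u^2-\theta u-1)\qquad\text{have rank 3}. \tag{12}$$

**Lemma 5.** *For the fixed column $x=\Gamma u$:*

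*(i) If $\psi$ is admissible of rank $r$, then $\|\langle\sum_l\psi(u_l)o_l^{\otimes j}\rangle\|_2\prec p^{1-(r+j)/4}$.*

*(ii) $\|\langle g\rangle\|_2\prec1$, $\ \|\langle gg^\top\rangle\|_2\prec p^{1/2}$ and $\|\langle K_3(x)\otimes g\rangle\|_2\prec p^{1/4}$.*

*(iii) Let $W=\sum_lh'(u_l)o_lo_l^\top$. The traceless part of $\langle W\rangle-\theta xx^\top/p$ has $L^2$ norm $\prec p^{-1/4}$.*

*Proof.* Write $x=(\Gamma v+G)/\sqrt2$, where $G$ is an independent standard normal vector and the entries of $v$ have a law in $\mathcal F(\sqrt2\epsilon)$. Let $\langle\cdot\rangle^\#$ be the posterior mean in the model where $x$ is replaced by $\Gamma v$.

If $\int\psi f=0$, then $\nu_0$ has total mass zero, so its distribution function is supported in $[-\epsilon,\epsilon]$. The antiderivative of $\psi f$ therefore has the same form as $\psi f$. Integrate $r$ times, factor out a convolution with $\varphi_{1/\sqrt2}$, and divide by the density of $v_l/\sqrt2$. This gives
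$$E\,\psi(u_l)\phi(u_l)=E\,\tilde\psi(v_l)\phi^{(r)}(u_l),\qquad|\tilde\psi(v)|\le Ce^{|v|},$$
for all smooth compactly supported $\phi$. For $\psi=\chi_r$ we have $\tilde\psi=1$.

Let $\Psi(X)$ be a smooth compactly supported tensor field. Conditioning on $\Gamma$ and on the other entries,
$$E\Big[\Psi\cdot\sum_l\psi(u_l)o_l^{\otimes j}\Big]=E\Big[E_G\nabla_x^r\Psi\cdot\sum_l\tilde\psi(v_l)o_l^{\otimes(r+j)}\Big]. \tag{13}$$
Bessel's inequality for Hermite polynomials gives $\|E_G\nabla_x^r\Psi\|_2\le C\|\Psi\|_2$. By duality,
$$\Big\|\Big\langle\sum_l\psi(u_l)o_l^{\otimes j}\Big\rangle\Big\|_2^2\le C\Big\|\Big\langle\sum_l\tilde\psi(v_l)o_l^{\otimes(r+j)}\Big\rangle^\#\Big\|_2^2=C\,E\sum_{l,l'}\tilde\psi(v_l)\tilde\psi(v^*_{l'})Q_{ll'}^{r+j}.$$
Here $v^*$ and $Q$ refer to a second draw in the modified model. Lemma 3 proves (i).

The same argument applies to
$$\sum_{l\ne l'}\psi_1(u_l)\psi_2(u_{l'})\,o_l^{\otimes j_1}\otimes o_{l'}^{\otimes j_2}.$$
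Put $k_1=r_1+j_1$ and $k_2=r_2+j_2$. After integration by parts, restoring the terms $l=l'$ costs $O_\prec(p^{1-(k_1+k_2)/4})$ in $L^2$. The squared norm is then bounded by the expected product of two sums of the type above, with exponents $k_1$ and $k_2$.

We now prove (ii).

- For $g$, use (12). The $\chi_2$ part is bounded by $C\|\langle K_3\rangle^\#\|_2\le C$, and the rest by (i).
- For $gg^\top$, the terms $l=l'$ have norm $\prec\sqrt p$. The others have exponents $(3,3)$, and so squared norm $\prec p$.
- We have $K_3(x)\otimes g=\sum_{l,l'}u_lh'(u_{l'})\,o_l^{\otimes2}\otimes o_{l'}$. The terms $l=l'$ contribute $\prec1$ by (i), since $uh'$ has rank 1. In the others write $u=\chi_1+h'$. The $h'$ part has exponents $(4,3)$. The $\chi_1$ part has exponents $(3,3)$, and its first factor is the unweighted sum $\sum Q_{ll'}^3$, which is bounded in $L^1$ by Lemma 4. Both squared norms are $\prec\sqrt p$.

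For (iii), let $\Psi$ be symmetric and traceless with $\|\Psi\|_2\le1$. By (12), (i), (13) and Lemma 4,
$$E\,\Psi\cdot W=\frac\theta2E\,\nabla_x^2\Psi\cdot K_4+O_\prec(p^{-1/4})=\frac\theta p\,E\sum_{l,l'}\partial_l\partial_{l'}\Psi_{ll'}+O_\prec(p^{-1/4}).$$
Integrate by parts against the density of $x$ given $\Gamma$. The last expectation becomes
$$E\,\Psi\cdot\{(x-g)(x-g)^\top+\Gamma\,\mathrm{diag}(h''(u_l)-1)\,\Gamma^\top\}.$$
By (ii), this is $E\,\Psi\cdot xx^\top+O_\prec(\sqrt p)$. ∎

**Lemma 6.** *Let $\hat T=p^{-2}\sum_i\theta_{[i]}x_i^{\otimes3}$.*

*(i) $\|\langle K_3^\circ\rangle-\hat T\|_2\to0$.*

*(ii) If the $\phi_i$ are bounded constants, or if $\phi_i=e^\top x_i$, then $\|\langle\sum_i\phi_ig_i\rangle\|_2=o(p)$.*

*Proof.* We first make the posterior insensitive to single columns. Append $j$ new columns of each law. Let $Y$ be a function of $\Gamma$ and of at most one original column, with $E\|\langle Y\rangle\|^2\prec1$ for all $j\le p^{3/4}$.

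This quantity increases with $j$, and its increments are the squared norms of martingale differences. Some increment is therefore $\prec p^{-3/4}$. For that $j$, exchangeability shows that deleting any column $i$ not involved in $Y$ gives
$$\|\langle Y\rangle-\langle Y\rangle_{(i)}\|_2\prec p^{-3/8}. \tag{14}$$
One value of $j$ serves any bounded number of variables $Y$.

The appended columns change $\hat T$ by $O_\prec(p^{-1/8})$, because
$$\Big\|\sum_ix_i\otimes A_i\Big\|\le\|X\|_{op}\Big(\sum_i\|A_i\|^2\Big)^{1/2} \tag{15}$$
for any tensors $A_i$. By Jensen's inequality, it is enough to prove the claims in the enlarged model.

(i) Take $Y=K_3^\circ$ and $\Xi=\langle K_3^\circ\rangle-\hat T^\circ$. For tensors of order 3, the factor $I-ee^\top$ in (11) can be dropped, because $\sum_l\Xi(o_l,o_l)=0$. Hence
$$p\|\Xi\|^2=\Xi\cdot\sum_ix_i\otimes\{\langle W_i\rangle-\theta_{[i]}x_ix_i^\top/p\}-\sum_i\Xi\cdot\langle K_3(x_i)\otimes g_i\rangle .$$
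Since $\Xi$ is traceless, (15) and Lemma 5(iii) bound the expectation of the first term by $O_\prec(p^{3/4}\|\Xi\|_2+1)$.

For the second term, note that $E\,u_{li}h_i'(u_{l'i})=0$ for all $l,l'$. So $K_3(x_i)\otimes g_i$ has mean zero given $\Gamma$ and the other columns. We may therefore replace $\Xi$ by $\Xi-\Xi_{(i)}$ in the $i$th expectation. Deleting one column changes $\hat T$ by $O_\prec(p^{-1/2})$. By (14) and Lemma 5(ii), that expectation is $\prec p^{-3/8}p^{1/4}$. Thus
$$\|\Xi\|_2^2\prec p^{-1/4}\|\Xi\|_2+p^{-1/8},$$
and $\|\Xi\|_2\to0$. Finally, $\hat T(e)\prec p^{-1/2}$ and $\mathrm{tr}\,\hat T\prec1$, which imply $\hat T-\hat T^\circ\prec p^{-1/2}$.

(ii) Put $Y_i=\phi_ig_i$ for the original columns. By Lemma 5(ii), $\|\langle Y_i\rangle\|_2\prec1$. By exchangeability, (14) can be arranged for all of them at once. For $i'\ne i$, the variable $Y_{i'}$ has mean zero given $\Gamma$ and the other columns. Therefore
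$$E\,\langle Y_i\rangle\cdot\langle Y_{i'}\rangle=E\,(\langle Y_i\rangle-\langle Y_i\rangle_{(i')})\cdot\langle Y_{i'}\rangle\prec p^{-3/8}.$$
Summing over $i$ and $i'$ proves the claim. ∎

We return to two training groups. Let $P_0$ be the law under which $z\sim N(0,I)$ is independent of everything else. Put
$$\ell_k(v,q,w)=\frac{\varphi_{s_k}(q-\theta_kv)}{\varphi_{\sqrt2}(q)}\exp\Big(\frac{\theta_kw}6-\frac{\theta_k^2\eta}{12}\Big).$$

**Lemma 7.** *In the reduced model, let $\mathcal L_k(z)$ be the conditional density, given $X$, of a new observation from $\Pi_k$ with respect to $N(0,I)$. Then $\mathcal L_k(z)-\ell_k(e^\top z,q(z),w(z))\to0$ in $P_0$-probability.*

*Proof.* Drop the index $k$. Let $T=p^{-2}\sum\theta_{[i]}\tilde x_i^{\otimes3}$, so that $w(z)=T\cdot z^{\otimes3}$. Expanding $x_i=\tilde x_i+\bar x_{[i]}$ shows that $T-\hat T\prec p^{-1/2}$.

*Step 1: Hermite polynomials.* Let $\mathbf H_r$ be the Hermite tensor of order $r$. For a polynomial $\mathcal P(v,q,w)$, define $[\mathcal P](z)$ by linearity from
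$$[v^iq^jw^l]=\{e^{\otimes i}\otimes(I/\sqrt p)^{\otimes j}\otimes T^{\otimes l}\}\cdot\mathbf H_{i+2j+3l}(z).$$
Define $\mathrm{He}\,\mathcal P$ by replacing the powers of $v,q,w$ with the monic Hermite polynomials for the variances $1,2,6\eta$.

By (3), every contraction between two of the tensors $e$, $I/\sqrt p$, $T$ is $O_\prec(p^{-1/2})$, except the full contraction of a tensor with itself. The product formula for Wiener chaos (Nourdin and Peccati 2012, Theorem 2.7.10) therefore reduces to the three-term Hermite recursion in each variable, up to $o(1)$ in $L^2$. By induction,
$$[\mathcal P](z)-\mathrm{He}\,\mathcal P(e^\top z,q(z),w(z))\to0\quad\text{in }L^2(P_0). \tag{16}$$

For small $\epsilon$ we have $6\eta\le2$. Suppose $\mathcal P$ has degree at most $2J$ and its coefficients have absolute sum $c$. Then, under $N(0,\mathrm{diag}(1,2,6\eta))$,
$$\|\mathrm{He}\,\mathcal P\|_2\le c\,2^J\sqrt{(2J)!}\le c\,4^JJ!\,. \tag{17}$$
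The same bound holds for $\limsup_p\|[\mathcal P]\|_2$.

*Step 2: interpolation.* For $t\in[0,1]$, let $f_t$ be the density of $\sqrt2\,tb_0+(1-2t^2Eb_0^2)^{1/2}g_0$. Let $y_t$ be $\Gamma$ times a vector with i.i.d. entries of density $f_t$. Then $y_0$ is standard normal, and $(y_1+G)/\sqrt2$ is distributed as the new observation.

The score $\dot f_t/f_t$ is admissible. Comparing the first four moments shows that
$$\dot f_t/f_t-\sqrt2\,t^2\theta\,\chi_3-\tfrac23t^3(\gamma-3)\,\chi_4$$
has rank 5. Regard $y_t$ as one more column. By Lemma 5(i), the sum of these remainders over the $p$ coordinates has posterior mean $\prec p^{-1/4}$ in $L^2$. The terms in $\chi_3$ and $\chi_4$ integrate by parts to $K_3\cdot\nabla^3$ and $K_4\cdot\nabla^4$. The posterior means of $K_3$ and $K_4$ are given by (10) and Lemmas 4 and 6.

To state the outcome, put
$$\mathcal P_t=t^3\theta\Big(\frac w6+\frac{vq}2\Big)+t^4(\gamma-3)\frac{q^2}8 .$$
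Let $\mathcal P(\partial)$ denote the substitution of the commuting operators $\sqrt2\,e\cdot\nabla$, $\ 2p^{-1/2}I\cdot\nabla^2$ and $2^{3/2}T\cdot\nabla^3$ for $v$, $q$ and $w$. Then
$$\frac d{dt}E\,\psi(X,y_t)=E\,\dot{\mathcal P}_t(\partial)\psi(X,y_t)+o(1). \tag{18}$$
This holds uniformly in $t$ and over smooth $\psi$ for which $\psi$, $\nabla^3\psi$ and $\nabla^4\psi$ are bounded in $L^2$.

*Step 3: solving (18).* Let $\Psi(X,z)$ be measurable with $|\Psi|\le1$, and put $\tilde\Psi(y)=E_G\Psi(X,(y+G)/\sqrt2)$. Then $\nabla^r\tilde\Psi=E_G[\Psi\,\mathbf H_r(G)]$ has norm at most $\sqrt{r!}$. So (18) applies to
$$\psi_t=\sum_{j\le J}\frac{(\mathcal P_1-\mathcal P_t)^j(\partial)}{j!}\tilde\Psi .$$
The sum telescopes, and
$$\frac d{dt}E\,\psi_t(y_t)=\frac1{J!}E\,\{\dot{\mathcal P}_t(\mathcal P_1-\mathcal P_t)^J\}(\partial)\tilde\Psi(y_t)+o(1).$$

For any polynomial $\mathcal P$,
$$\mathcal P(\partial)\tilde\Psi(y)=E_G\big\{\Psi\cdot[\mathcal P(\sqrt2v,2q,2^{3/2}w)](G)\big\},\qquad E\,\mathcal P(\partial)\tilde\Psi(y_0)=E_0\,\Psi\,[\mathcal P].$$
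The coefficients of $\mathcal P_t$ and $\dot{\mathcal P}_t$ are $O(\epsilon^3)$. Integrate over $t$, use (16) and (17), and take the supremum over $\Psi$. This gives
$$\limsup_pE_0\Big|\mathcal L-\sum_{j\le J}\frac{\mathrm{He}\,\mathcal P_1^j}{j!}\big(e^\top z,q(z),w(z)\big)\Big|\le(J+1)(C\epsilon^3)^{J+1}.$$

By (17), the series $\sum_j\mathrm{He}\,\mathcal P_1^j/j!$ converges in $L^2$ for small $\epsilon$. Its integral against $e^{r_1v+r_2q+r_3w}$ under $N(0,\mathrm{diag}(1,2,6\eta))$ is
$$\exp\Big\{\tfrac12\big(r_1^2+2\theta r_1r_2+(\gamma-1)r_2^2+6\eta r_3^2\big)+\theta\eta r_3\Big\}.$$
This identifies the sum as $\ell$. By Lemma 2, $(e^\top z,q,w)$ converges in law to that normal distribution. Letting $J\to\infty$ completes the proof. ∎

From now on we work under the full prior (7), and $X$ denotes the observed training sample.

**Lemma 8.** *The conditional second moment matrices of $\xi-\hat\xi$ and $\delta-\hat\delta$ given $X$ tend to zero in Frobenius norm, in probability.*

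*Proof.* Put $V=(\xi,\zeta)\in\mathbb R^{2p}$ and $x_i^0=x_i-t_{[i]}\delta=\Gamma u_i$. Let $g_i=\Gamma h_i'(u_i)$ as before. The gradient of the log-likelihood in $\delta$ is $pA$, where
$$A=m(d-\delta)-p^{-1}\sum_it_{[i]}g_i .$$

Let $F=(F_1,F_2)$ be a function of $(X,V)$ that is affine in $V$. Integrate by parts under the posterior of $(\Gamma,\zeta)$. For $F_2$, differentiate in $\zeta$. For $F_1$, differentiate $F_1^\top B\xi$ along $e^{tB}\Gamma$ and sum over the coordinate plane rotations $B$ of $\mathbb R^p$. The result is
$$E(F_1^\top\sigma_1+F_2^\top\sigma_2)=-p^{-1}E\big[\mathrm{tr}\{(I-\xi\xi^\top)\partial_\xi F_1\}+\mathrm{tr}\,\partial_\zeta F_2\big], \tag{19}$$
where
$$\sigma_1=-(1-p^{-1})\xi+a(I-\xi\xi^\top)A+\frac1p\sum_i\{(\xi^\top g_i)x_i^0-(\xi^\top x_i^0)g_i\},\qquad\sigma_2=-\zeta+bA .$$

Condition on $(X,V)$, which gives the reduced model. By Lemma 6(ii), the sums of the $g_i$ with weights $t_{[i]}$ and $\xi^\top x_i^0$ are negligible. By (12) and Lemma 5(i), the conditional mean of $\xi^\top g_i=p^{-1/2}\sum_lh_i'(u_{li})$ equals $\theta_{[i]}\varepsilon_i/s_{[i]}^2$ up to $O_\prec(p^{-1/4})$ in $L^2$. Also $\xi^\top(d-\delta)\prec p^{-1/2}$. Using (15) and (5), we find, up to $o(1)$ in $L^2$,
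$$E\left[\begin{pmatrix}\sigma_1\\\sigma_2\end{pmatrix}\Big|\,X,V\right]=\begin{pmatrix}\varsigma+mad\\ mbd\end{pmatrix}-\Lambda V,\qquad\Lambda=\begin{pmatrix}(1+ma^2)I+S&mabI\\ mabI&(1+mb^2)I\end{pmatrix}\succeq I .$$
The right side equals $\Lambda(\hat V-V)$, where $\hat V=(\hat\xi,\hat\zeta)$ and $\hat\zeta=mb\beta(d-a\hat\xi)$. Note that $a\hat\xi+b\hat\zeta=\hat\delta$ and $\|\hat V\|_2\le C$.

Take $F=\Lambda^{-1}D(V-\hat V)$, where $D$ is any matrix function of $X$ with $\|D\|\le1$. The right side of (19) is then $O(p^{-1/2})$. Hence $E(V-\hat V)^\top D(V-\hat V)\to0$ uniformly in $D$, which proves the lemma. ∎

**End of the proof.** Let $P_k$ be the law of $(V,X,z)$ when $z\in\Pi_k$. A shift of $z$ by $t_k\delta$ is contiguous to $P_0$, and it changes $q$ and $w$ by $o_P(1)$. Lemma 7 therefore gives, under $P_0$,
$$\frac{dP_k}{dP_0}=e^{t_k\delta^\top z-t_k^2\Delta^2/2}\,\ell_k\big(\xi^\top z-t_ka,\,q(z),\,w(z)\big)+o_P(1). \tag{20}$$
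The limit in law of the right side has mean one. So these likelihood ratios are uniformly integrable.

Put $Z'=(\hat\delta^\top z,\hat\xi^\top z,q(z),w(z))$ and $\mathcal E=((\delta-\hat\delta)^\top z,(\xi-\hat\xi)^\top z)$. Let $\mathcal E^*$ be the analogue of $\mathcal E$ for a second posterior draw of $V$ given $X$. By Lemma 8, the estimation errors of the two draws are asymptotically orthogonal. By (6) and Lemma 2, $Z'$, $\mathcal E$ and $\mathcal E^*$ converge jointly under $P_0$ to independent normal vectors. The first has law $N_0$.

Let $\phi$ be bounded and continuous. Let $\bar\phi(Z')$ be the average of $\phi(Z',\cdot)$ over the limit law of $\mathcal E$. Then
$$E_0\big\{E_0[\phi(Z',\mathcal E)\mid X,z]-\bar\phi(Z')\big\}^2=E_0\{\phi(Z',\mathcal E)-\bar\phi(Z')\}\{\phi(Z',\mathcal E^*)-\bar\phi(Z')\}\to0 .$$
Apply this to truncations of the function in (20), and use uniform integrability. The likelihood ratio $E_0[dP_k/dP_0\mid X,z]$ of the observed data is thus asymptotically a function of $Z'$ alone.

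The proof of Theorem 1 shows that $Z'$ converges to $N_k$ under $P_k$. By Le Cam's third lemma, the limiting function is $dN_k/dN_0$. Hence the Bayes error satisfies
$$\frac12E_0\min_{k}E_0\Big[\frac{dP_k}{dP_0}\,\Big|\,X,z\Big]\longrightarrow\frac12\int\min(dN_1,dN_2)=\mathrm{Err}^* .\qquad∎$$

### A.3 Proof of Proposition 1

Choose a 1-Lipschitz $\phi$ with $\int\phi\,d(F_2-F_1)=c>0$. For orthogonal $O$, put
$$s_O(x)=p^{-1}\sum_l\phi((O^\top x)_l).$$
This function is $p^{-1/2}$-Lipschitz. So centering at $\bar x$ is asymptotically equivalent to centering at $E\bar x$, which we take to be zero.

Both laws are strongly log-concave. For fixed $O$, a group average of $s_O$ therefore deviates from its mean by more than $r$ with probability at most $2e^{-c'r^2pn_k}$. The orthogonal group has an $r$-net in operator norm with at most $(C/r)^{p^2}$ points. Moreover,
$$|s_O(x)-s_{O'}(x)|\le\|O-O'\|_{op}\|x\|/\sqrt p .$$
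Take $r=c/100$ and $\alpha_1,\alpha_2$ large. With probability tending to one, all group averages are then within $c/20$ of their means.

Let $\hat O$ maximize the second group average minus the first. The population difference at $O=\Gamma$ is $c+o(1)$, so at $\hat O$ it exceeds $c/2$. Given the sample, $s_{\hat O}(z)$ has variance $O(1/p)$. Comparing it with the midpoint of the two averages gives a vanishing error. Finally, $\mathrm{Err}^*>0$ because $N_1$ and $N_2$ are mutually absolutely continuous. ∎

### A.4 Proof of Theorem 3

By affine invariance take $\Gamma=I$. Apply Lemma 1 with $\omega_k=p/n$ and $\rho=0$. Then $R=\hat\Sigma^{-1}$, $\lambda=(1-y)^{-1}$ and $-\partial_\rho\lambda=(1-y)^{-3}$. In probability,
$$\delta^\top Rd\to\frac{\Delta^2}{1-y},\qquad\|Rd\|^2\to\frac{\Delta^2+1/m}{(1-y)^3},\qquad\bar u^\top Rd\to0,\qquad\|Rd\|_\infty\to0 .$$

We check Lemma 2 for $c_i=R\tilde x_i$. The group sums vanish, and the operator norm bound is immediate. Let $R_{(i)}$ and $\bar u_{(i)}$ be the inverse and the group mean computed without observation $i$. By the Sherman–Morrison formula,
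$$c_i=\{1-p/n+O_\prec(p^{-1/2})\}\,R_{(i)}(u_i-\bar u_{(i)}),\qquad\bar u_{(i)}\prec1 .$$
The same formula puts $c_j$, $j\ne i$, within $O_\prec(1)$ of a vector independent of $u_i$. These facts give $c_{li}\prec1$ and $c_i^\top c_j\prec\sqrt p$. They also give the bound on $\|c_i\|^2$, with
$$\kappa_p=(1-p/n)^2p^{-1}\mathrm{tr}R^2\to(1-y)^{-1}.$$

Given $R_{(i)}$, the cubic $\sum_l(R_{(i)}u_i)_l^3$ has mean
$$\theta_{[i]}\sum_{l,l'}(R_{(i)})_{ll'}^3=p\theta_{[i]}(1-p/n)^{-3}+O_\prec(\sqrt p),$$
by Lemma 1. Its coefficient tensor and the trace of that tensor both have norm $\prec\sqrt p$. By the decomposition (4), its fluctuation is $\prec\sqrt p$. This verifies the last condition.

Lemma 2 now shows that, for $z\in\Pi_k$, the statistics $Y_1$ and $Y_2$ are asymptotically independent, with laws
$$N\Big(\frac{t_k\Delta^2}{1-y},\ \frac{\Delta^2+1/m}{(1-y)^3}\Big)\qquad\text{and}\qquad N\Big(\theta_k\eta,\ \frac{6\eta}{(1-y)^3}\Big).$$
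The cubic D-criterion is Fisher's rule for these limits, and the formula follows. If both of its coefficients vanish, the rule is constant and its error is $1/2$, in agreement with the formula. ∎

## References

Auddy A, Yuan M (2023) Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156

Bai Z, Saranadasa H (1996) Effect of high dimension: by an example of a two sample problem. Stat Sinica 6:311–329

Bloemendal A, Erdős L, Knowles A, Yau HT, Yin J (2014) Isotropic local laws for sample covariance and generalized Wigner matrices. Electron J Probab 19(33)

Dandi Y, Stephan L, Krzakala F, Loureiro B, Zdeborová L (2023) Universality laws for Gaussian mixtures in generalized linear models. Adv Neural Inf Process Syst 36

Dobriban E, Wager S (2018) High-dimensional asymptotics of prediction: ridge regression and classification. Ann Stat 46:247–279

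Guionnet A, Novak J (2015) Asymptotics of unitary multimatrix models: the Schwinger–Dyson lattice and topological recursion. J Funct Anal 268:2851–2905

Lelarge M, Miolane L (2019) Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. arXiv:1907.03792

Li Z, Yao J (2015) On two simple and effective procedures for high dimensional classification of general populations. arXiv:1501.01763

Lolas P (2020) Regularization in high-dimensional regression and classification via random matrix theory. arXiv:2003.13723

Mai X, Liao Z (2024) The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. arXiv:2410.05609

Mardia KV (1970) Measures of multivariate skewness and kurtosis with applications. Biometrika 57:519–530

Montanari A (2008) Estimating random variables from random sparse observations. Eur Trans Telecommun 19:385–403

Móri TF, Rohatgi VK, Székely GJ (1993) On multivariate skewness and kurtosis. Theory Probab Appl 38:547–551

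Mossel E, O'Donnell R, Oleszkiewicz K (2010) Noise stability of functions with low influences: invariance and optimality. Ann Math 171:295–341

Nourdin I, Peccati G (2012) Normal approximations with Malliavin calculus. Cambridge University Press

Otto F, Villani C (2000) Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. J Funct Anal 173:361–400

Radojičić U, Nordhausen K, Virta J (2025) Unsupervised linear discrimination using skewness. arXiv:2508.02412

Saranadasa H (1993) Asymptotic expansion of the misclassification probabilities of D- and A-criteria for discrimination from two high dimensional populations using the theory of large dimensional random matrices. J Multivar Anal 46:154–174

Székely E, Bardone L, Gerace F, Goldt S (2024) Learning from higher-order statistics, efficiently: hypothesis tests, random features, and neural networks. arXiv:2312.14922

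Tao T, Vu V (2011) Random matrices: universality of local eigenvalue statistics. Acta Math 206:127–204

Villani C (2009) Optimal transport: old and new. Springer

Yan J, Zhang X (2023) Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders. Biometrika 110:411–430
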